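# Closing the Gap: The Price of Turning Scores into Decisions without Bias Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated systems issue probabilistic scores, while institutions make binary decisions, usually with limited resources. Plečko and Bareinboim showed that the step from one to the other can amplify disparities along every causal pathway, and they provided tools for detecting this. We determine how far it can be prevented. We measure a decision rule by its *bias* $\varepsilon$, which controls the causal effects it adds at the group level, and by its *amplification* $\alpha$, the expected number of decisions that flip per unit of counterfactual change in the scores. For capacity constraints that form a matroid, such as nested quotas or eligibility for several facilities, we prove that the optimal worst-case trade-off is $\alpha=\Theta(\varepsilon^{-2})$, whatever the number of individuals. A calibrated lottery attains it. At the cost of a logarithmic factor, the lottery makes every causal effect on the decision exactly $1-\varepsilon$ times the effect on the score. In contrast, zero bias can force amplification $\Omega(\sqrt n)$ on $n$ individuals, even if each is eligible for at most two facilities. Thus the recent low-stretch theorems for correlated sampling under a single cap fail for general matroids, and a small bias restores them.

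## 1 Introduction

Risk scores inform who is admitted to intensive care, who is hired, and who receives public support. Much of fair machine learning provides guarantees about such scores. The people concerned, however, receive a decision, and a guarantee helps them only if it survives the conversion.

Plečko and Bareinboim [19] studied this conversion through the *margin complement*, the difference between the decision and the score. They split the disparity in a thresholded predictor, pathway by pathway, into a part inherited from the outcome and a part carried by the margin complement. Their *weak business necessity* requires the second part to vanish, and their algorithm audits this requirement. The design question remains: which decision rules avoid amplification, and how much amplification is unavoidable?

Without capacity constraints the answer is simple: admit each individual whose score exceeds an independent uniform random number. With capacity constraints, decisions interact, and a second kind of amplification appears.

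**Example 1 (Intensive Care).** A hospital has $n$ patients and $n/2$ beds. Suppose that half of the patients belong to group $x_1$ and have score $0.51$, while the rest belong to $x_0$ and have score $0.49$. Admitting the top half turns a disparity of 2% into one of 100%, as observed in [19].

The hospital therefore adopts systematic sampling. It lays the scores end to end as intervals, draws $U$ uniformly from $[0,1]$, and admits the patients whose intervals meet $U+\mathbb Z$. Capacity is respected, and each admission probability equals the score. An audit of average effects now finds no amplification.

Next let all scores be $1/2$. Consider a counterfactual change of protected attributes that raises the first score by $\delta$ and lowers the last by $\delta$. All intervals in between move, and each of those $n-2$ decisions flips with probability $2\delta$. The total effect on the scores is $2\delta$, and the rule has multiplied it by at least $n-2$.

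A good rule should control both kinds of amplification. We determine how well this can be done. Our contributions are as follows:

1. We define the bias and the amplification of a decision rule (Def. 1) and show that they govern its group-level and unit-level causal effects (Prop. 1).
2. For every matroid constraint we construct a rule with bias $\varepsilon$ and amplification $3\varepsilon^{-2}$ (Alg. 1, Thm. 2). A variant satisfies weak business necessity exactly whenever the scores leave a fraction $\varepsilon$ of the capacity unused (Cor. 1).
3. We prove that the order $\varepsilon^{-2}$ is optimal, and that zero bias can force amplification $\Omega(\sqrt n)$ (Thms. 1 and 3).
4. We show that a bound independent of $n$ also holds under two simultaneous matroid constraints (Thm. 4).

Our work builds on causal fairness analysis [16, 19, 20, 24]. It is also related to individual fairness in cohort selection [10, 11], to the case for randomized allocation [13], and to the instability of capacity-constrained admissions [9].

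The closest mathematical work concerns *correlated sampling*, where amplification is called stretch. For choosing one item, stretch 2 is classical [4, 14]. For choosing $k$ of $n$ items with exact marginals, the stretch was reduced from $O(\log n)$ [6] to $O(\log k)$ [17], and then to a constant [1]. We do not improve these bounds for a single cap. We address general matroids, for which we know of no earlier dimension-free upper bound or superconstant lower bound. Classical implementations of lotteries [5] preserve marginals but give no stability guarantee. Lipschitz and low-sensitivity algorithms [15, 23] are stable, but approximate an objective rather than prescribed marginals.

### 1.1 Preliminaries

**Causal model.** A cohort of $n$ individuals is described by a structural causal model. Individual $i$ has a protected attribute $X_i\in\{x_0,x_1\}$, confounders $Z_i$, mediators $W_i$, an outcome $Y_i$, and a score $S_i\in[0,1]$. A counterfactual clause $C$ may act on any part of the cohort, and $S_C$ is the resulting score vector. Let $I$ be a uniformly random individual. A *contrast* of a variable $V$ is

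$$\mathrm{CE}(v)=\mathbb E[V_{I,C_1}\mid X_I=x]-\mathbb E[V_{I,C_0}\mid X_I=x'].$$

The total variation measure and the $x$-specific direct, indirect, and spurious effects [20, 24] all have this form. For instance, the direct effect takes $C_1=(x_1,W_{x_0})$, $C_0=x_0$, and $x=x'=x_0$.

**Constraints.** Let $\mathcal I$ be the family of sets of individuals who can be admitted together. We identify sets with their indicator vectors. Except in Sec. 5, $\mathcal I$ is a *matroid* [18]: it is closed under subsets, and whenever $A,B\in\mathcal I$ and $|A|<|B|$, some member of $B\setminus A$ can be added to $A$. Examples are a single cap, nested upper quotas, and the sets of individuals who can be placed in facilities for which they are eligible, within capacities. We assume that every singleton is feasible.

The rank $\operatorname{rk}A$ is the size of a largest feasible subset of $A$, and $k=\operatorname{rk}[n]$. The span of $A$ is $\{i:\operatorname{rk}(A\cup\{i\})=\operatorname{rk}A\}$. The convex hull $\mathcal P$ of $\mathcal I$ is the set of attainable admission probabilities. It is closed under lowering coordinates towards $0$, and every $z\in\mathcal P$ satisfies $z(A):=\sum_{i\in A}z_i\le\operatorname{rk}A$.

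## 2 Bias and Amplification of a Decision Rule

A *decision rule* maps scores $s\in[0,1]^n$ and a random seed to a set $D(s)\in\mathcal I$. The seed is an exogenous variable independent of all others, so it is shared across counterfactual worlds. The decision is $D=D(S)$, and the margin complement is $M=D-S$.

**Definition 1 (Bias and Amplification).** A rule has *bias* $\varepsilon$ if

$$\|\mathbb ED(s)-s\|_1\le\varepsilon\|s\|_1\quad\text{for all }s\in\mathcal P.$$

It is *$\varepsilon$-proportional* if $\mathbb ED(s)=(1-\varepsilon)s$ for all $s\in\mathcal P$. It has *amplification* $\alpha$ if

$$\mathbb E\|D(s)-D(s')\|_1\le\alpha\|s-s'\|_1\quad\text{for all }s,s'\in[0,1]^n.$$

An $\varepsilon$-proportional rule has bias $\varepsilon$. These quantities do not refer to a causal diagram, but they have a causal meaning.

**Proposition 1 (Causal Interpretation).**

1. Suppose that $S_{C_0},S_{C_1}\in\mathcal P$ almost surely. A rule with bias $\varepsilon$ satisfies $|\mathrm{CE}(m)|\le2\varepsilon/\min_xP(X_I=x)$. An $\varepsilon$-proportional rule satisfies $\mathrm{CE}(d)=(1-\varepsilon)\mathrm{CE}(s)$.
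2. A rule has amplification $\alpha$ if and only if $\mathbb E\|D_{C_1}-D_{C_0}\|_1\le\alpha\,\mathbb E\|S_{C_1}-S_{C_0}\|_1$ in every model and for all clauses.
3. A rule has bias $0$ if and only if the direct effect on every $M_i$ vanishes in every model whose scores under the two clauses lie in $\mathcal P$.

Let $\alpha^*(\varepsilon)$ be the infimum of all $\alpha$ such that every matroid, of any size, has a rule with bias $\varepsilon$ and amplification $\alpha$. Our main result determines this function up to a constant factor.

**Theorem 1 (Bias–Amplification Trade-off).** There is an absolute constant $c>0$ such that

$$c\,\varepsilon^{-2}\le\alpha^*(\varepsilon)\le3\,\varepsilon^{-2}\qquad\text{for all }0<\varepsilon\le\tfrac12.$$

Halving the group-level distortion therefore costs, in order of magnitude, a fourfold increase in unit-level amplification. Sec. 3 gives the upper bound and Sec. 4 the lower bound. All proofs are in the appendices.

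## 3 The Calibrated Race and Weak Business Necessity

Given rates $\lambda\in[0,\infty)^n$, let individual $i$ arrive at time $t_i=\xi_i/\lambda_i$, where the $\xi_i$ are independent standard exponential variables. Write $A(t)$ for the set of arrivals by time $t$, and define

$$\tau_i=\min\big\{1,\ \inf\{t:i\in\operatorname{span}A(t)\}\big\},\qquad\mu_i(\lambda)=\mathbb E\tau_i.$$

If arrivals are admitted whenever feasible, up to time $1$, then $\mu_i$ is the expected time for which a place remains open to $i$. Our rule speeds up the individuals whose places close early.

> **Algorithm 1: Calibrated Race**
>
> **Input:** scores $s$, damping $\kappa\in(0,1)$, seed $\xi_1,\dots,\xi_n$.
>
> 1. Let $\lambda$ be the unique solution of $\lambda_i=s_i\,\mu_i(\lambda)^{\kappa-1}$ for $i=1,\dots,n$.
> 2. Consider the individuals with $t_i\le1$ in order of arrival.
> 3. Admit each one whose admission keeps the admitted set feasible.
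>
> **Output:** the admitted set $G(s)$.

Selection by exponential clocks is a form of order sampling [21], and the damped equation resembles the scaling iterations of unbalanced optimal transport [7]. Damping limits how strongly the other individuals respond to a change in one score.

**Example 1 (Intensive Care continued).** With a single bed, all places close at the first arrival. The $\mu_i$ are then equal, $\lambda$ is proportional to $s$, and Alg. 1 is the usual weighted lottery with a deadline. With several wards, patients who depend on congested wards receive faster clocks.

**Theorem 2 (Guarantees for the Calibrated Race).** Let $\mathcal I$ be a matroid of rank $k$, and let $0<\varepsilon<1$.

(a) With $\kappa=2\varepsilon^2/3$, Alg. 1 has amplification $3\varepsilon^{-2}$ and bias $\varepsilon$. More generally, every $s\in[0,1]^n$ satisfies $\mathbb EG(s)\le s$ and

$$\|\mathbb EG(s)-s\|_1\le\min_{z\in\mathcal P}\|z-s\|_1+\varepsilon\|s\|_1.$$

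(b) Run Alg. 1 with $\kappa=\varepsilon^2/(16\log(11k))$, and retain each admitted $i$ independently with probability $\min\{1,(1-\varepsilon)\mu_i^{-\kappa}\}$. This rule is $\varepsilon$-proportional and has amplification $33\,\varepsilon^{-2}\log(11k)$.

Part (a) also covers scores that ask for more than capacity allows. The expected margin complement is then within $\varepsilon\|s\|_1$ of the smallest that any feasible rule can have. Part (b) gives an exact guarantee for each individual, and hence for arbitrarily small groups.

To connect it with outcomes we use [19, Thm. 2]. That theorem states that, under the Standard Fairness Model of [20], the score $\mathbb E[Y\mid X,Z,W]$ has the same $x$-specific direct, indirect, and spurious effects as $Y$.

**Corollary 1 (Weak Business Necessity under Capacity Constraints).** Let the individuals be drawn independently from a Standard Fairness Model, with $S_i=\mathbb E[Y_i\mid X_i,Z_i,W_i]$. Let CE be one of these three effects.

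1. If $S_{C_0},S_{C_1}\in\mathcal P$ almost surely, the rule of Thm. 2(b) gives $\mathrm{CE}(d)=(1-\varepsilon)\mathrm{CE}(y)$.
2. If $S_{C_0},S_{C_1}\in(1-\varepsilon)\mathcal P$ almost surely, applying that rule to $\min\{1,S/(1-\varepsilon)\}$ gives $\mathrm{CE}(s)=\mathrm{CE}(y)$ and $\mathrm{CE}(m)=0$, which is weak business necessity. The amplification is $33\log(11k)/((1-\varepsilon)\varepsilon^2)$.

The rule reads only the scores and the constraint. It does not need to know which pathways will be audited.

## 4 Unavoidable Amplification

One might hope for zero bias with bounded amplification, as under a single cap [1]. The next example shows what goes wrong.

**Example 2 (A Network of Clinics).** Place hospitals with one bed each at the points of a triangular grid of side $N$. Each hospital has a local patient who can go nowhere else. Put a clinic with one bed inside each upward-pointing cell. Each clinic has three patients, one for each corner of its cell, who can use either the clinic or the hospital at that corner.

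Give score $1/2$ to everyone, except that the local patients along one side of the grid have score $1$. Every bed must then be filled. The pressure from that side forces each clinic to take exactly one of its two patients nearest that side.

The three sides single out three different pairs at each clinic. Three binary decisions cannot be pairwise different, so decisions must change at every clinic as the side varies. Changing $O(N)$ scores thus changes $\Omega(N^2)$ decisions.

**Theorem 3 (Lower Bounds).** The following hold for facility constraints under which each individual is eligible for at most two facilities.

(a) For every $N\ge1$ there is an instance with $n=(N+1)(2N+1)$ individuals on which any rule with bias $\varepsilon\le1/(24\sqrt n)$ has $\alpha\ge\sqrt n/12$.

(b) For every $d\ge1$ there is an instance with $n=2d\,3^d$ individuals on which any rule with bias $\varepsilon\le10^{-3}/\sqrt d$ has $\alpha\ge d/30$.

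Both bounds hold even if the rule is defined only on $\mathcal P$. Part (a) also holds when the feasible sets are the forests of a graph.

Part (a) rules out exact correlated sampling for matroids with constant or polylogarithmic stretch. Part (b) gives the sharp exponent. It superposes $d$ independent sources of pressure on the same hospitals, so that one score must influence decisions in many directions at once.

## 5 Two Systems of Constraints

Group quotas imposed on top of facility capacities need not form a matroid. They do form the intersection of two matroids. The same is true of assignment problems, in which each pair of an individual and a position has its own score. Def. 1 applies unchanged, with $\mathcal P$ the convex hull of the feasible sets.

**Theorem 4 (Two Matroids).** Let $\mathcal I$ be the intersection of two matroids, and let $0<\varepsilon<1$. There is a rule with bias $\varepsilon$ and amplification $2^{\mathrm{poly}(1/\varepsilon)}$, a bound that depends neither on $n$ nor on the matroids.

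In particular, an approximate Birkhoff–von Neumann decomposition can be chosen with a Lipschitz constant independent of the size of the matrix.

## 6 Conclusion

We showed that amplification at the decision stage can be controlled at both the group level and the unit level under any matroid constraint, and that the optimal price is $\alpha=\Theta(\varepsilon^{-2})$. For a regulator, the results show the value of spare capacity. Requiring zero bias at full capacity can force polynomial unit-level amplification. With a fixed fraction of capacity to spare, logarithmic amplification suffices.

The results have limits. The guarantees hold in expectation over a lottery. A rule that follows the score gives up some accuracy relative to thresholding, so a designer who wants sharper decisions must sharpen the score first. We analyzed the exact rates in Alg. 1; the iteration that finds them converges geometrically, but its expectations would be simulated in practice. The instances that give the sharp exponent have size exponential in $\varepsilon^{-2}$. Finally, we do not know whether the factor $\log k$ in Thm. 2(b) is necessary, or whether Thm. 4 holds with a polynomial bound.

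## References

[1] N. Anari, A. Haqi, E. Ma. Constant-stretch rounding on the hypersimplex. Preprint, 2026.

[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[3] J. Blikstad, T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. *SOSA*, 2025.

[4] A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.

[5] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. *American Economic Review*, 2013.

[6] S. Chen, D. Di Castro, Z. Karnin, L. Lewin-Eytan, J. Naor, R. Schwartz. Correlated rounding of multiple uniform matroids and multi-label classification. *ICALP*, 2017.

[7] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.

[8] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.

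[9] E. Dong, N. Garg, S. Dean. Capacity constraints make admissions processes less predictable. arXiv:2601.11513, 2026.

[10] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[11] C. Dwork, C. Ilvento. Fairness under composition. *ITCS*, 2019.

[12] T. Fleiner. A matroid generalization of the stable matching polytope. *IPCO*, 2001.

[13] S. Jain, K. Creel, A. Wilson. Scarce resource allocations that rely on machine learning should be randomized. arXiv:2404.08592, 2024.

[14] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[15] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[16] M. Kusner, J. Loftus, C. Russell, R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

[17] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. *ITCS*, 2026.

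[18] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[19] D. Plečko, E. Bareinboim. Mind the gap: a causal perspective on bias amplification in prediction & decision-making. arXiv:2405.15446, 2024.

[20] D. Plečko, E. Bareinboim. Causal fairness analysis. *Foundations and Trends in Machine Learning*, 2024.

[21] B. Rosén. Asymptotic theory for order sampling. *J. Statist. Plann. Inference*, 1997.

[22] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.

[23] Y. Yoshida, Z. Zhang. Low-sensitivity matching via sampling from Gibbs distributions. arXiv:2511.16918, 2025.

[24] J. Zhang, E. Bareinboim. Fairness in decision-making: the causal explanation formula. *AAAI*, 2018.

# Technical Appendices

All norms below are $\ell_1$ norms, and $e_j$ denotes a unit vector.

## A Proofs for the Calibrated Race

### A.1 The race and its calibration

Fix rates $\lambda$, let $G$ be the admitted set, and put $q_i=P(i\in G)$. For $t\le1$, the individuals admitted by time $t$ form a maximal feasible subset of $A(t)$, so there are $\operatorname{rk}A(t)$ of them. Define

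$$\sigma_i=\min\big\{1,\ \inf\{t:i\in\operatorname{span}(A(t)\setminus\{i\})\}\big\}.$$

Then $\sigma_i$ is independent of $\xi_i$, and $\tau_i=\min\{t_i,\sigma_i\}$. Almost surely, $i\in G$ if and only if $t_i<\sigma_i$. Hence, for $f\ge0$,

$$\mathbb E\big[f(t_i)\mathbf 1(i\in G)\big]=\int_0^1f(t)\,\lambda_ie^{-\lambda_it}P(\sigma_i>t)\,dt=\lambda_i\,\mathbb E\int_0^{\tau_i}f(t)\,dt.\tag{1}$$

Taking $f=1$ gives $q_i=\lambda_i\mu_i$. Since singletons are feasible, $0<\mu_i\le1$.

**Lemma 1.** The equation in Alg. 1 has a unique solution $\lambda(s)$, which is coordinatewise nondecreasing in $s$. At this solution,

$$q_i=s_i\mu_i^\kappa\le s_i,\qquad s_i=\lambda_i^\kappa q_i^{1-\kappa}.\tag{2}$$

*Proof.* Let $\Psi_s(\lambda)_i=s_i\mu_i(\lambda)^{\kappa-1}$. Raising rates enlarges each $A(t)$, so $\mu$ is nonincreasing in $\lambda$. Rescaling time gives $\mu(b\lambda)\ge\mu(\lambda)/b$ for $b\ge1$. Therefore $\lambda\le b\lambda'$ implies $\Psi_s(\lambda)\le b^{1-\kappa}\Psi_s(\lambda')$.

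Every solution has the same support as $s$. On vectors with that support, $\Psi_s$ is a contraction for the complete metric $\max_i|\log(\lambda_i/\lambda_i')|$, with the maximum taken over the support. It has a unique fixed point, which is the limit of the iterates started at $s$. Since $\Psi_s(\lambda)$ is nondecreasing in both $s$ and $\lambda$, the limit is nondecreasing in $s$. Finally, (2) follows from $q_i=\lambda_i\mu_i$. ∎

### A.2 Amplification

**Lemma 2.** Alg. 1 has amplification $2/\kappa$.

*Proof.* We pass through the coordinatewise maximum of the two inputs, as in [8]. Since $\|s\vee s'-s\|+\|s\vee s'-s'\|=\|s-s'\|$, it suffices to treat $s\le s'$. Primes refer to $s'$, and sums run over the $i$ with $s_i'>0$.

By Lemma 1, $\lambda\le\lambda'$. Thus $\sigma_i'\le\sigma_i$ and $|G|\le|G'|$. The last inequality gives

$$|G\triangle G'|\le2|G'\setminus G|,\qquad\sum_iq_i\le\sum_iq_i'.\tag{3}$$

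If $i\in G'\setminus G$, then $t_i'<\sigma_i'\le t_i$. Given the other clocks, this event has probability

$$e^{-\lambda_i\sigma_i'}-e^{-\lambda_i'\sigma_i'}\le\Big(1-\frac{\lambda_i}{\lambda_i'}\Big)\big(1-e^{-\lambda_i'\sigma_i'}\big),$$

by concavity of $u\mapsto1-e^{-u}$. Hence $\mathbb E|G'\setminus G|\le\sum_iq_i'(1-\lambda_i/\lambda_i')$.

By (2) and the weighted arithmetic–geometric mean inequality,

$$1-\frac{s_i}{s_i'}\ge\kappa\Big(1-\frac{\lambda_i}{\lambda_i'}\Big)+(1-\kappa)\Big(1-\frac{q_i}{q_i'}\Big).$$

Multiply by $q_i'$ and sum over $i$. The left side is at most $\|s'-s\|$, because $q_i'\le s_i'$. The last term contributes a nonnegative amount, by (3). Therefore $\kappa\,\mathbb E|G'\setminus G|\le\|s'-s\|$, and (3) completes the proof. ∎

### A.3 Bias

**Lemma 3.** Let $f$ be convex, nonincreasing, continuously differentiable, and integrable on $(0,1]$, with $f(1)=0$. Put $F(t)=\int_0^tf$. Then every $z\in\mathcal P$ satisfies

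$$\sum_iz_if(\mu_i)\le\sum_iq_i\frac{F(\mu_i)}{\mu_i}.$$

*Proof.* For $t<1$,

$$\sum_iz_i\mathbf 1(\tau_i\le t)=z(\operatorname{span}A(t))\le\operatorname{rk}A(t)=\sum_{i\in G}\mathbf 1(t_i\le t).$$

Integrate against $-f'(t)\,dt$, take expectations, and use (1). This gives $\sum_iz_i\mathbb Ef(\tau_i)\le\sum_i\lambda_i\mathbb EF(\tau_i)$. Apply Jensen's inequality to the convex function $f$ and the concave function $F$, and use $\lambda_i=q_i/\mu_i$. ∎

*Thm. 2(a) Proof.* For $0<\gamma<1$, take $f(t)=1-t^\gamma$. Then $F(t)/t\le f(t)+\gamma$. Lemma 3 and $0\le f\le1$ give, for every $z\in\mathcal P$,

$$\sum_i(s_i-q_i)(1-\mu_i^\gamma)\le\|s-z\|+\gamma\|s\|.$$

By (2), we also have

$$(s_i-q_i)\mu_i^\gamma\le s_i\,\kappa\,\mu_i^\gamma\log(1/\mu_i)\le\frac{s_i\kappa}{e\gamma}.$$

Adding these bounds yields

$$\|s-q\|\le\|s-z\|+\Big(\gamma+\frac{\kappa}{e\gamma}\Big)\|s\|.\tag{4}$$

With $\gamma=\varepsilon/2$ and $\kappa=2\varepsilon^2/3$, the bracket is less than $\varepsilon$. Lemma 2 gives amplification $3\varepsilon^{-2}$. ∎

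*Thm. 2(b) Proof.* Let $s\in\mathcal P$ and $\gamma=\varepsilon/4$, so that $\kappa=\gamma^2/\log(11k)$. Set

$$w_i=\mu_i^{-\gamma},\qquad Q=\sum_iq_iw_i,\qquad B=e^{3\gamma^2/\kappa}.$$

Apply Lemma 3 with $f(t)=t^{-\gamma}-1$. Since $1/(1-\gamma)\le1+2\gamma$, we obtain

$$\sum_iz_iw_i\le(1+2\gamma)Q+\|z\|-\|q\|\qquad\text{for all }z\in\mathcal P.\tag{5}$$

First take $z=s$. By (4) and $\|s\|\le k$, we have $\|s\|-\|q\|\le2\gamma k$. Whenever $w_i>B$, we have $s_i=q_iw_i^{\kappa/\gamma}\ge(1+3\gamma)q_i$. The remaining indices contribute at most $kB$ to $Q$. Thus

$$Q+3\gamma(Q-kB)\le\sum_is_iw_i\le(1+2\gamma)Q+2\gamma k,$$

which gives $Q\le5kB$.

Next take $z=e_j$ in (5). Then $w_j\le1+2Q\le11kB$, and so

$$\mu_j^{-\kappa}=w_j^{\kappa/\gamma}\le e^{4\gamma}=e^\varepsilon.$$

Because $(1-\varepsilon)e^\varepsilon\le1$, the retention probability is $p_j=(1-\varepsilon)\mu_j^{-\kappa}$. The final admission probability is $p_jq_j=(1-\varepsilon)s_j$.

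It remains to bound the amplification. Implement retention with independent uniform thresholds included in the seed, and again take $s\le s'$ in $[0,1]^n$. Then $p_i\le p_i'\le1$ and $p_i/p_i'\ge(\mu_i'/\mu_i)^\kappa$. By (2) and (3), the expected number of additional disagreements is at most

$$\sum_iq_i(p_i'-p_i)\le\sum_i\big(q_i-s_i(\mu_i')^\kappa\big)\le\sum_i(s_i'-s_i)(\mu_i')^\kappa\le\|s'-s\|.$$

The amplification is therefore $2/\kappa+1\le33\,\varepsilon^{-2}\log(11k)$. ∎

## B Proofs of the Lower Bounds

### B.1 Networks of clinics

Let $V$ be a set of hospitals, each with $b$ beds and $b$ *local* patients eligible only there. Let $\mathcal L$ be a set of clinics with one bed each. Clinic $\ell$ is attached to three distinct hospitals $v_{\ell1},v_{\ell2},v_{\ell3}$. It has three patients, and patient $(\ell,j)$ is eligible for $\ell$ and $v_{\ell j}$.

Give each clinic a probability vector $p_\ell$ on $\{1,2,3\}$, and put

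$$a(v)=\sum_{(\ell,j):\,v_{\ell j}=v}p_\ell(j).$$

In both constructions below, $a(v)\le b$. Define scores $s$ by giving $1/2$ to each clinic patient and $1-a(v)/(2b)$ to each local patient of $v$.

Send mass $p_\ell(j)/2$ of patient $(\ell,j)$ to its hospital and the rest of its score to its clinic. Together with the local patients, this fills every facility exactly. Integrality of bipartite assignment polytopes gives $s\in\mathcal P$. Also, $\|s\|=b|V|+|\mathcal L|$.

Call $h:V\to\mathbb Z$ a *height function* if every clinic is of one of two kinds:

- Its three hospitals have equal height.
- It has a *top* $j$ and a *level* $t$. This means that $p_\ell=e_j$, that $h(v_{\ell j})=t+1$, and that its other two hospitals have height $t$.

A clinic with top $j$ is *tied* if its two patients other than $(\ell,j)$ receive the same decision.

**Lemma 4.** For any rule and any $t$, the expected number of tied clinics of level $t$ is at most $2\|\mathbb ED(s)-s\|$.

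*Proof.* Call a hospital *low* if its height is at most $t$. Call a clinic *low* if all its hospitals are low. Let $A$ consist of the local patients of low hospitals and the patients of low clinics.

A clinic that is not low contributes nothing to $a(v)$ at a low hospital. Hence the sum of $a(v)$ over low hospitals equals the number of low clinics. It follows that $s(A)$ equals the total capacity of the low facilities.

Let $L$ be the number of clinics of level $t$. Form $A'$ by adding their non-top patients to $A$, so that $s(A')=s(A)+L$. Let $N_0$ and $N_2$ count the clinics of level $t$ at which neither, or both, of these patients are admitted.

The admitted members of $A$, together with those $2N_2$ patients, can use only the low facilities and $N_2$ further beds. Therefore

$$N_2\le s(A)-|D\cap A|.$$

Since $|D\cap A'|=|D\cap A|+L+N_2-N_0$, this also gives

$$N_0\le s(A')-|D\cap A'|.$$

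Each right side has expectation at most $\|\mathbb ED(s)-s\|$. ∎

### B.2 The triangular network

*Thm. 3(a) Proof.* Take $b=1$ and $V=\{v\in\mathbb Z_{\ge0}^3:v_1+v_2+v_3=N\}$. For each $u\in\mathbb Z_{\ge0}^3$ with coordinate sum $N-1$, attach a clinic to $u+e_1,u+e_2,u+e_3$. There are $N(N+1)/2$ clinics and $n=(N+1)(2N+1)$ patients.

Let $s^j$ be the scores obtained when every $p_\ell=e_j$. The local patient of $v$ then has score $1$ if $v_j=0$, and $1/2$ otherwise. Thus $\|s^j\|=(N+1)^2$ and $\|s^1-s^2\|=\|s^1-s^3\|=N$.

For $s^j$, the function $h(v)=v_j$ is a height function under which every clinic has top $j$. There are $N$ levels. By Lemma 4, at most $2N\varepsilon(N+1)^2$ clinics are tied in expectation.

Under $D(s^1)$, two patients of any given clinic receive the same decision, say those other than $(\ell,j)$. Either the clinic is tied under $s^j$, or $D(s^j)$ and $D(s^1)$ differ on one of its patients. Summing over clinics,

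$$\frac{N(N+1)}2\le6N\varepsilon(N+1)^2+2\alpha N.$$

We have $N+1\le\sqrt n\le\sqrt2(N+1)$. So $\varepsilon\le1/(24\sqrt n)$ implies $\alpha\ge(N+1)/8\ge\sqrt n/12$.

For the claim about forests, view facilities as vertices and patients as edges, with local patients joined to an extra root. Every forest is a feasible set of patients, so Lemma 4 still applies. Moreover, $s^j$ is the mean of a random spanning tree. Each clinic picks one of its two non-top edges uniformly. Each hospital with $v_j\ge1$ picks uniformly between its root edge and its unique top edge. The remaining hospitals pick their root edges. Every chosen edge leads downwards or to the root, so the result is a tree. ∎

### B.3 The high-dimensional network

*Thm. 3(b) Proof.* Take $b=d$ and $V=\{1,2,3\}^d$. Attach a clinic to each axis-parallel line, with its hospitals ordered by the varying coordinate. Write $r(\ell)$ for the direction of clinic $\ell$. There are $\Lambda=d\,3^{d-1}$ clinics and $3\Lambda$ local patients, and $\|s\|=4\Lambda$.

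Let $\phi$ map $[0,5]$ to probability vectors, with $\phi=e_j$ on $J_j=[2j-2,2j-1]$ and linear interpolation in between. For $\theta\in[0,5]^d$, let $s(\theta)$ be the scores obtained from $p_\ell=\phi(\theta_{r(\ell)})$. Only local scores depend on $\theta$. They lie in $[1/2,1]$ and satisfy

$$|\partial s_i/\partial\theta_r|\le\frac1{2d}.\tag{6}$$

*Step 1: few clinics are tied.* Fix $\theta$. The function $h(v)=\#\{r:\theta_r\in J_{v_r}\}$ is a height function, and clinic $\ell$ has top $j$ exactly when $\theta_{r(\ell)}\in J_j$.

Suppose that $d'$ directions have a top. In each of them, the level of a uniformly random clinic is $\mathrm{Bin}(d'-1,1/3)$. By Chebyshev's inequality, at most $\Lambda/18$ clinics have a level at distance $2\sqrt d$ or more from the mean. The other clinics with a top occupy at most $5\sqrt d$ levels. By Lemma 4, the expected number of tied clinics is at most

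$$\frac\Lambda{18}+5\sqrt d\cdot8\varepsilon\Lambda\le\frac\Lambda{10}.\tag{7}$$

*Step 2: agreement probabilities.* Let $g_{\ell j}(s)$ be the probability that the two patients of $\ell$ other than $(\ell,j)$ receive the same decision. Some pair at each clinic always agrees, and each clinic patient belongs to two pairs. Thus

$$\sum_jg_{\ell j}\ge1,\qquad\sum_{\ell,j}|g_{\ell j}(s)-g_{\ell j}(s')|\le2\alpha\|s-s'\|.\tag{8}$$

To differentiate, put $\tilde g(s)=\mathbb E\,g(s-\eta\zeta)$ with $0<\eta<1/6$. Here $\zeta$ vanishes on clinic patients and has a smooth density supported in $[1,2]^{3\Lambda}$ on local patients.

Since $\mathcal P$ is closed under lowering coordinates, $\tilde g$ is defined and smooth in the local scores near every $s(\theta)$. It satisfies (8) and tends to $g$ uniformly as $\eta\to0$. In particular, for each local patient $i$,

$$\sum_{\ell,j}|\partial\tilde g_{\ell j}/\partial s_i|\le2\alpha.\tag{9}$$

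*Step 3: each clinic responds to its own direction.* Fix $\ell$ and all coordinates of $\theta$ except $\theta_{r(\ell)}$. Let $\psi_j$ denote $\tilde g_{\ell j}(s(\theta))$ as a function of that coordinate. Each $J_j$ has length one, so

$$1\le\sum_j\psi_j(0)\le\sum_j\int_{J_j}\psi_j+\sum_j\int_0^5|\psi_j'|.$$

Divide by $5$, average over the other coordinates, and sum over $\ell$. For uniform $\theta$, (7) gives

$$\frac\Lambda5\le\frac\Lambda{10}+o(1)+\mathbb E_\theta\sum_{\ell,j}\Big|\frac{\partial}{\partial\theta_{r(\ell)}}\tilde g_{\ell j}(s(\theta))\Big|\qquad(\eta\to0).$$

By the chain rule, (6), and (9), the last sum is at most

$$\frac1{2d}\sum_{i\text{ local}}\sum_{\ell,j}|\partial\tilde g_{\ell j}/\partial s_i|\le\frac{3\alpha\Lambda}d.$$

Letting $\eta\to0$ yields $\alpha\ge d/30$. ∎

*Thm. 1 Proof.* The upper bound is Thm. 2(a). For $\varepsilon\le10^{-3}$, apply Thm. 3(b) with $d=\lfloor10^{-6}\varepsilon^{-2}\rfloor$. For $10^{-3}<\varepsilon\le1/2$, one individual with scores $0$ and $1$ gives $\alpha\ge1/2$. Thus $c=10^{-8}$ suffices. ∎

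## C Proof for Two Matroids

*Thm. 4 Proof.* Let $K=\lceil(4/\varepsilon)^4\rceil$ and $R=K^3$. We sample a sparse instance, build a stable approximate optimizer, and average $R$ of its outputs. The bias estimates assume $s\in\mathcal P$.

*Step 1: tickets.* The seed contains, for each $i$, a Poisson process of rate $K$ on $[0,1]$. Its points below $s_i$ are the *tickets* of $i$, regarded as parallel copies of $i$ in both matroids. Let $\mathcal T$ be the set of all tickets and $N=|\mathcal T|$. Then $\mathbb EN=K\|s\|$.

We use a correlation-gap argument in the spirit of [22]. Fix one of the matroids. For ticket counts $y$, let $f(y)$ be the largest number of tickets that can be split into $K$ feasible sets. By the matroid union theorem [18], this is a matroid rank function. Therefore

$$f(y+\mathbf 1_A)-f(y)\le\sum_{i\in A}\big(f(y+e_i)-f(y)\big).$$

Let $y_t$ have independent $\mathrm{Poisson}(Kts_i)$ coordinates. Independently, let $y_t'$ be the sum of $\mathrm{Poisson}(Kt)$ independent random feasible sets with mean $s$. The displayed inequality shows that $\frac{d}{dt}\mathbb Ef(y_t+y_{1-t}')\ge0$. Hence

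$$\mathbb Ef(y_1)\ge\mathbb Ef(y_1')\ge\|s\|\,\mathbb E\min\{K,\mathrm{Poisson}(K)\}\ge(K-\sqrt K)\|s\|.$$

Apply this to both matroids. We obtain a set $\mathcal B\subseteq\mathcal T$ with $\mathbb E|\mathcal B|\le2\sqrt K\|s\|$ such that $z=\mathbf 1_{\mathcal T\setminus\mathcal B}/K$ lies in both matroid polytopes on tickets.

*Step 2: a stable optimizer.* Given ticket weights $w_e\in\{0,\dots,R\}$, we run a truncated form of deferred acceptance for matroids [12]; see also [3].

Replace ticket $e$ by parallel *contracts* $(e,p)$ for $1\le p\le w_e$. The first value of $(e,p)$ is $w_e+1-p$, and its second value is $p$. Let $\Gamma_1$ and $\Gamma_2$ be greedy selection in the two matroids, by decreasing first and second value, with ties broken by a fixed order on tickets. Starting from the set $A_0$ of all contracts, define

$$O_t=\Gamma_1(A_t),\qquad H_t=\Gamma_2(O_t),\qquad A_{t+1}=A_t\setminus(O_t\setminus H_t).$$

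Return the tickets $H$ of $H_t$ for a uniformly random $t\in\{0,\dots,R^2-1\}$. This set is feasible in both matroids.

Greedy selection keeps a chosen contract when others are removed, so $H_t\subseteq O_{t+1}$. By induction, each contract outside $A_t$ is spanned in the second matroid by members of $H_t$ of no smaller second value. Each contract in $A_t$ is spanned in the first matroid by members of $O_t$ of no smaller first value.

Let $\beta_e$ be the largest $p$ with $(e,p)\in A_0\setminus A_t$, or $0$ if there is none. If $\beta_e<w_e$, then $(e,\beta_e+1)$ lies in $A_t$ and has first value $w_e-\beta_e$. Apply the rank inequality for $z$ at each value threshold and sum. This bounds $\sum_ez_e(w_e-\beta_e)$ by the total first value of $O_t$, and $\sum_ez_e\beta_e$ by the total second value of $H_t$. Thus

$$\langle w,z\rangle\le w(H)+N+R\,|O_t\setminus H_t|.$$

The sets $O_t\setminus H_t$ are disjoint and have total size at most $RN$. Averaging over $t$ gives

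$$\mathbb E_t\,w(H)\ge\langle w,z\rangle-2N.\tag{10}$$

*Step 3: averaging.* We follow Blackwell's approachability argument [2]. Run the optimizer $R$ times, with independent choices of $t$. Let $c_e^j$ count the selections of $e$ in the first $j$ runs. In run $j+1$, use the weights $w_e^j=(j-Kc_e^j)_+$. The decision $D(s)$ is the set of individuals selected in a uniformly random run.

Put $\Phi_j=\sum_e(w_e^j)^2$. If $H$ is the output of run $j+1$, then $w_e^{j+1}\le|w_e^j+1-K\mathbf 1(e\in H)|$. By (10), the conditional expected increase of $\Phi$ in one run is at most $2R|\mathcal B|+5K^2N$. Therefore $\mathbb E\Phi_R\le9R^2\sqrt K\|s\|$.

Tickets of weight zero are never selected, so $c_e^R\le R/K+1$. By the Cauchy–Schwarz inequality,

$$\|\mathbb ED(s)-s\|\le\mathbb E\sum_e\Big|\frac{c_e^R}R-\frac1K\Big|\le\frac{\sqrt{\mathbb EN\,\mathbb E\Phi_R}}{RK}+\frac{\mathbb EN}R\le4K^{-1/4}\|s\|\le\varepsilon\|s\|.$$

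*Step 4: amplification.* Use the same seed for $s$ and $s'$. Call a ticket *affected* if it is present for only one input, or if its selection has differed in some run. Initially $K\|s-s'\|$ tickets are affected in expectation.

At the start of a run, each affected ticket accounts for at most $2R$ differing contracts. Inserting or deleting one contract changes a greedy selection by at most two elements. So each step from $A_t$ to $A_{t+1}$ multiplies the number of differences by at most $7$. One run therefore multiplies the number of affected tickets by $2^{O(R^2)}$. After $R$ runs, the amplification is $2^{O(R^3)}=2^{\mathrm{poly}(1/\varepsilon)}$. ∎

## D Proofs of the Causal Statements

*Prop. 1 Proof.* Put $\beta(s)=\mathbb ED(s)-s$. Conditional on all exogenous variables other than the seed, the mean of $M_C$ is $\beta(S_C)$. If the rule has bias $\varepsilon$, then

$$\big|\mathbb E[M_{I,C}\mid X_I=x]\big|\le\frac{\mathbb E\|\beta(S_C)\|}{n\,P(X_I=x)}\le\frac{\varepsilon}{P(X_I=x)}.$$

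This proves the first claim of part 1. The same conditioning proves the second claim and the forward implications of parts 2 and 3.

For the converses, fix $s$ and $s'$. Let the $X_i$ be independent fair bits and the $U_i$ independent uniform variables. Set $Y_i=\mathbf 1(U_i<s_i)$ if $X_i=x_0$, and $Y_i=\mathbf 1(U_i<s_i')$ otherwise. The score $S_i=\mathbb E[Y_i\mid X_i]$ gives the vectors $s$ and $s'$ under the two clauses of the direct effect, applied to the whole cohort. This proves part 2.

In this model, the direct effect on $M_i$ is $\beta_i(s')-\beta_i(s)$. If it always vanishes, then $\beta$ is constant on $\mathcal P$. Since $\beta_i(0)\ge0\ge\beta_i(e_i)$, the constant is zero. This proves part 3. ∎

*Cor. 1 Proof.* By [19, Thm. 2], $\mathrm{CE}(s)=\mathrm{CE}(y)$. Part 1 now follows from Thm. 2(b) and Prop. 1. In part 2, $S_C/(1-\varepsilon)\in\mathcal P$ for both clauses, so the mean of $D_C$ over the seed is exactly $S_C$. Hence $\mathrm{CE}(m)=0$. Rescaling and truncating the input multiplies the amplification by at most $1/(1-\varepsilon)$. ∎
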